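# Stable Linear Quantum Stochastic Systems Forget Their Initial State Exponentially under Trigonometric Hamiltonian Perturbations of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open quantum systems with finitely many bosonic modes and linear coupling to external fields. The Hamiltonian is the sum of a quadratic part and a bounded, time-varying perturbation in Weyl quantization form. The nominal linear system is only assumed to be stable, so it may be damped through a single vacuum channel. We prove that any two states with finite second moments approach each other exponentially fast in an energy-weighted trace norm whenever the perturbation is a trigonometric polynomial with constant spatial frequencies and bounded, arbitrarily large amplitudes. The same holds if the spatial frequencies range over a compact set whose directions have zero length. In the time-invariant case, there is a unique invariant state. The length threshold is sharp: for pure loss on fewer than all modes, a perturbation whose spectrum has arbitrarily small positive length can preserve a qubit forever. The convergence rate is obtained by compactness and is not explicit.

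**Keywords:** open quantum stochastic system, Weyl quantization, invariant state, robust exponential stability, Josephson circuit.

## I. INTRODUCTION

A linear quantum stochastic differential equation (QSDE) [1] with a Hurwitz dynamics matrix has two basic properties. Its second moments remain bounded, and its state converges to a limit which does not depend on the initial condition. The robustness of the first property under nonquadratic perturbations of the Hamiltonian was studied in [2], [3]. Sichani, Vladimirov and Petersen [4] obtained such a result for perturbations in Weyl quantization form. Their main examples are trigonometric polynomials of the system variables, which describe Josephson junctions. Bounded moments, however, are compatible with several steady states and with permanent memory of the initial condition.

Less is known about the second property. The first-order correction to the invariant state under Weyl perturbations was computed in [5], and perturbation bounds for bosonic fixed points are given in [6], [7]. For the Wigner–Fokker–Planck equation, where every mode is damped directly, steady states were studied without rates in [8], and exponential convergence was proved for small perturbations of a harmonic potential in [9]. For degenerate coupling, Fagnola and Girotti [10] characterized irreducibility of the unperturbed Gaussian dynamics by a commutator condition. Time-varying Hamiltonians of finite-level systems are treated in [11], [12]. In particular, Wolff, Malz and Trivedi [11] showed that contraction holds for all Hamiltonians exactly when the jump operators have no pair of nonzero orthogonal invariant subspaces, and that a bounded Hamiltonian can otherwise destroy it. Classical oscillator networks with degenerate noise are treated in [13], [14] by controllability and hypoellipticity arguments.

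Here we show that the Hurwitz property alone makes the system forget its initial state exponentially fast under every trigonometric perturbation. No small gain condition, positive temperature, or relation between the perturbation and the coupling is required. The amplitudes and phases may be arbitrary bounded measurable functions of time. The result extends to compact sets of spatial frequencies whose directions have zero length. It can fail for a finite union of arbitrarily short ellipses.

Three ingredients of the proof have precedents. These are the description of invariant subspaces through the jump operators and the no-jump evolution [15], [10], the link between loss of contraction and orthogonal invariant subspaces [11], and two-norm inequalities of the type used in [16]. The new ingredient is a way of removing the nonlinearity. Commutation with a linear function of the system variables is nilpotent on quadratic operators, while every Weyl operator is an eigenvector of it. A suitable polynomial in this commutator therefore suppresses the perturbation, whatever its size, and retains the linear dynamics. This reduces the problem to a Kalman rank condition and to polynomial approximation in the complex plane.

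Sections II–IV introduce the notation, the systems and the uncertainty classes. Section V derives moment bounds. Section VI carries out the removal of the perturbation. The main theorem is proved in Section VII and its sharpness in Section VIII. Examples and concluding remarks occupy Sections IX and X.

## II. NOTATION

The transpose and the operator adjoint are written $(\cdot)^{\rm T}$ and $(\cdot)^\dagger$, and $\|\cdot\|_1$ is the trace norm. A *state* is a density operator. A *channel* is a completely positive trace-preserving map $\Phi$ on the trace class, and $\Phi^*$ is its dual. Channels do not increase $\|\cdot\|_1$. For an unbounded $Y\succcurlyeq0$, the expectation $\operatorname{Tr}(Y\rho)\in[0,\infty]$ is defined through the spectral measure of $Y$ and is lower semicontinuous in the state $\rho$. The *length* of a set is its one-dimensional Hausdorff measure. The letter $C$ denotes finite constants which may change from line to line.

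## III. OPEN QUANTUM STOCHASTIC SYSTEMS

Let $n=2\nu$. The vector $X$ consists of $n$ real linear combinations of the position and momentum operators on $L^2(\mathbb R^\nu)$, with
$$[X,X^{\rm T}]=2i\Theta,\qquad \det\Theta\ne0 .$$
Put $X_u:=u^{\rm T}X$ for $u\in\mathbb C^n$. The Weyl operators $\mathcal W_\lambda:=e^{iX_\lambda}$, $\lambda\in\mathbb R^n$, act irreducibly [17]. On the Schwartz space $\mathcal S$ they satisfy
$$\mathcal W_\lambda X\mathcal W_\lambda^\dagger=X+2\Theta\lambda,\qquad [X_u,\mathcal W_\lambda]=-2u^{\rm T}\Theta\lambda\,\mathcal W_\lambda . \tag{1}$$

As in [4], the Hamiltonian is $H_0+H_1$, where $H_0:=\frac12X^{\rm T}RX$ with a real symmetric $R$. The coupling operators are $MX$ with $M\in\mathbb R^{m\times n}$. The quantum Wiener process $W$ has the Itô matrix $\Omega=I_m+iJ\succcurlyeq0$, with $J$ real antisymmetric. The QSDE reads
$$dX=(AX+i[H_1,X])dt+B\,dW,\qquad A:=2\Theta(R+M^{\rm T}JM),\quad B:=2\Theta M^{\rm T}. \tag{2}$$

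We work with the reduced state of the system. Choose a finite factorization $M^{\rm T}\Omega M=\sum_k\bar\ell_k\ell_k^{\rm T}$ and put
$$L_k:=X_{\ell_k},\qquad G_0:=-iH_0-\tfrac12\sum_kL_k^\dagger L_k,\qquad G(t):=G_0-iH_1(t).$$
The master equation associated with (2) is
$$\dot\rho=G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger . \tag{3}$$

We use the following standard facts about the case $H_1=0$; see [10, Theorem 4]. Equation (3) defines a strongly continuous semigroup of channels $\mathcal T_t$. Its generator is given by the right-hand side of (3) on the operators $|\xi\rangle\langle\eta|$ with finite-particle vectors $\xi,\eta$, and hence, by closedness, with $\xi,\eta\in\mathcal S$. For $u\in\mathbb R^n$,
$$\mathcal T_t^*(\mathcal W_u)=e^{-\frac12u^{\rm T}\Sigma_tu}\,\mathcal W_{u_t},\qquad u_t:=e^{tA^{\rm T}}u,\qquad \Sigma_t:=\int_0^te^{\tau A}BB^{\rm T}e^{\tau A^{\rm T}}d\tau . \tag{4}$$

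Distances between states will be measured in the weighted trace norm
$$\|\Delta\|_V:=\|V^{1/2}\Delta V^{1/2}\|_1,\qquad V:=I+X^{\rm T}X .$$
It dominates $\|\Delta\|_1$, $|\operatorname{Tr}(X_j\Delta)|$ and $|\operatorname{Tr}(X_jX_k\Delta)|$. For a state, $\|\rho\|_V=\operatorname{Tr}(V\rho)$.

In suitable canonical coordinates, $V$ is a sum of harmonic oscillators plus a constant. Hence its spectral projection $P_r$ for the interval $[1,r]$ has finite rank, and its eigenvectors are polynomials times a Gaussian function. The norms $|\xi|_k:=\|V^k\xi\|$ define the topology of $\mathcal S$. Every polynomial $Y$ in $X$ of degree at most $2k$ satisfies $\|Y\xi\|\le C|\xi|_k$.

If $\|\Delta\|_V<\infty$, the singular value decomposition of $V^{1/2}\Delta V^{1/2}$ gives
$$\Delta=\sum_js_j|\xi_j\rangle\langle\eta_j|,\qquad \|V^{1/2}\xi_j\|=\|V^{1/2}\eta_j\|=1,\qquad s_j\ge0,\quad \sum_js_j=\|\Delta\|_V . \tag{5}$$
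Since $\Delta-P_r\Delta P_r=(I-P_r)\Delta+P_r\Delta(I-P_r)$, it follows that
$$\|\Delta-P_r\Delta P_r\|_1\le2r^{-1/2}\|\Delta\|_V . \tag{6}$$
Thus $\|\cdot\|_V$-bounded sets are precompact in the trace norm.

## IV. PERTURBATION OF HAMILTONIAN

Let $\mu$ be a finite positive measure on $\mathbb R^n$, symmetric under $\lambda\mapsto-\lambda$, with compact support $\Lambda$. The uncertainty class $\mathcal U(\mu)$ consists of the perturbations
$$H_1(t)=\int_\Lambda h(t,\lambda)\mathcal W_\lambda\,\mu(d\lambda),\qquad |h|\le1,\qquad h(t,-\lambda)=\overline{h(t,\lambda)}, \tag{7}$$
where $h$ is measurable and the integral is strong. We call $\Lambda$ the *spectrum*. The mass $\mu(\Lambda)$ bounds $\|H_1(t)\|$ and may be arbitrarily large.

The spectrum is called *thin* if its set of directions $\{\lambda/|\lambda|:\lambda\in\Lambda\setminus\{0\}\}$ has zero length. Every compact set of zero length is thin. So is every compact subset of a countable union of lines through the origin. The latter case includes the Lur'e type perturbations $\sum_{k=1}^df_k(\lambda_k^{\rm T}X)$ in which each real function $f_k$ is the Fourier transform of a finite compactly supported measure.

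A second class, $\mathcal U_d(\kappa,b)$, also leaves the frequencies uncertain. It consists of the trigonometric polynomials
$$H_1(t)=\sum_{k=1}^dr_k(t)\cos(\lambda_k^{\rm T}X+\phi_k(t)),\qquad 0\le r_k(t)\le\kappa,\qquad |\lambda_k|\le b, \tag{8}$$
with measurable $r_k,\phi_k$ and constant $\lambda_k\in\mathbb R^n$. Each of them belongs to a class $\mathcal U(\mu)$ with $\mu(\Lambda)=d\kappa$ and a finite spectrum in the ball of radius $b$. From now on, $\mathcal U$ is a class of one of these two types. Both are invariant under time shifts.

The evolution $\Phi_{t,s}$, $t\ge s\ge0$, of (3) is defined by
$$\Phi_{t,s}\Delta=\mathcal T_{t-s}\Delta-i\int_s^t\mathcal T_{t-\tau}\big([H_1(\tau),\Phi_{\tau,s}\Delta]\big)d\tau . \tag{9}$$
Since $H_1$ is bounded, the Dyson series gives a unique solution. It is strongly continuous in $(t,s)$ and satisfies $\Phi_{t,\tau}\Phi_{\tau,s}=\Phi_{t,s}$.

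**Lemma 1.** *The maps $\Phi_{t,s}$ are channels. Every sequence in $\mathcal U$ has a subsequence whose evolutions $\Phi^j_{1,0}$ converge strongly on the trace class to the evolution $\Phi_{1,0}$ of a member of $\mathcal U$.*

*Proof.* Suppose $h_j\to h$ weak-$*$ in $L^\infty([0,t_1]\times\Lambda,dt\otimes\mu)$. Put $\Delta_j(t):=\Phi^j_{t,0}\Delta$ and $\Delta(t):=\Phi_{t,0}\Delta$. By (9),
$$\|\Delta_j(t)-\Delta(t)\|_1\le\|e_j(t)\|_1+2\mu(\Lambda)\int_0^t\|\Delta_j(\tau)-\Delta(\tau)\|_1d\tau ,$$
where
$$e_j(t):=\int_0^t\!\!\int_\Lambda(h_j-h)(\tau,\lambda)\,\Psi(\tau,\lambda)\,\mu(d\lambda)d\tau,\qquad \Psi(\tau,\lambda):=\mathcal T_{t-\tau}\big([\mathcal W_\lambda,\Delta(\tau)]\big).$$
The function $\Psi$ is continuous in the trace norm, so on compact sets it is a uniform limit of simple functions. Hence $e_j(t)\to0$ pointwise and boundedly. The Gronwall inequality gives $\Delta_j(t)\to\Delta(t)$.

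The admissible functions $h$ form a weak-$*$ sequentially compact set, which proves the second assertion for $\mathcal U(\mu)$. For $\mathcal U_d(\kappa,b)$, choose a subsequence along which the frequencies converge and the amplitudes $r_ke^{i\phi_k}$ converge weak-$*$. By uniform continuity of $\Psi$, replacing the frequencies by their limits changes the error term by $o(1)$, and the same argument applies.

If $h$ is piecewise constant in time, $\Phi_{t,s}$ is a channel by the Trotter product formula. A general $h$ is the weak-$*$ limit of its averages over dyadic time intervals, so the first assertion follows. ∎

## V. MOMENT BOUNDS

In this section $A$ is Hurwitz, and $\alpha>0$ is such that $\|e^{tA}\|\le Ce^{-\alpha t}$. The constants depend on $\mu$ only through upper bounds for $\mu(\Lambda)$ and $\max_\Lambda|\lambda|$. They are therefore uniform over $\mathcal U$.

**Lemma 2.** *Let $f:\mathbb R\to[1,\infty)$ satisfy $|\ln f(x)-\ln f(y)|\le|x-y|$. Then, for every $u\in\mathbb R^n$ and every state $\rho$,*
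$$\operatorname{Tr}\big(f(X_u)\Phi_{t,s}\rho\big)\le c(u)\operatorname{Tr}\big(f(X_{u_{t-s}})\rho\big), \tag{10}$$
*where*
$$c(u):=2\exp\Big(\tfrac12u^{\rm T}\Sigma_\infty u+\int_0^\infty\beta(\tau)d\tau\Big)<\infty,\qquad \beta(\tau):=2\int_\Lambda\sinh|u_\tau^{\rm T}\Theta\lambda|\,\mu(d\lambda).$$

*Proof.* We may take $s=0$. By truncation and monotone convergence, we may also assume that $f$ is bounded. By (4),
$$Y_\tau:=\mathcal T_\tau^*(f(X_u))=f_\tau(X_{u_\tau}),$$
where $f_\tau$ is the convolution of $f$ with the centred Gaussian law of variance $u^{\rm T}\Sigma_\tau u$. The function $\ln f_\tau$ is again 1-Lipschitz, and
$$1\le f_\tau\le2e^{\frac12u^{\rm T}\Sigma_\infty u}f. \tag{11}$$
By (1),
$$Y_\tau^{-1/2}[\mathcal W_\lambda,Y_\tau]Y_\tau^{-1/2}=(y-y^{-1})\mathcal W_\lambda,\qquad y:=\left(\frac{f_\tau(X_{u_\tau}+2u_\tau^{\rm T}\Theta\lambda)}{f_\tau(X_{u_\tau})}\right)^{1/2}.$$
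Since $\|\ln y\|\le|u_\tau^{\rm T}\Theta\lambda|$, we obtain $i[H_1(t'),Y_\tau]\preccurlyeq\beta(\tau)Y_\tau$ for all $t'$.

Put $v(\tau):=\operatorname{Tr}(Y_{t-\tau}\Phi_{\tau,0}\rho)$. Equation (9) gives
$$v(\tau)=v(0)+\int_0^\tau\operatorname{Tr}\big(i[H_1(t'),Y_{t-t'}]\Phi_{t',0}\rho\big)dt'\le v(0)+\int_0^\tau\beta(t-t')v(t')dt' .$$
The Gronwall inequality and (11) yield (10). The function $\beta$ is integrable because $u_\tau$ decays exponentially. ∎

Take $f(x)=1+x^2$ in (10) and sum over the coordinate vectors $u$. For positive trace-class $\rho$, this gives the mean square bound
$$\operatorname{Tr}(V\Phi_{t,s}\rho)\le C\big(\operatorname{Tr}\rho+e^{-2\alpha(t-s)}\operatorname{Tr}(V\rho)\big), \tag{12}$$
which is of the type obtained in [4]. The choice $f(x)=e^{|x|}$ shows that every state $\rho=P_r\rho P_r$ satisfies
$$\sup_{H_1\in\mathcal U}\ \sup_{t\ge0}\ \operatorname{Tr}\big(e^{|X_u|}\Phi_{t,0}\rho\big)<\infty\qquad\text{for each }u\in\mathbb R^n. \tag{13}$$

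The next lemma extends (12) to operators which are not positive.

**Lemma 3.** *There is a constant $C_0$ such that, for all $r\ge1$,*
$$\|\Phi_{t,s}\Delta\|_V\le C_0\|\Delta\|_V, \tag{14}$$
$$\|\Phi_{t,s}\Delta\|_V\le C_0\big(e^{-\alpha(t-s)}+r^{-1/2}\big)\|\Delta\|_V+C_0r\|\Delta\|_1 . \tag{15}$$

*Proof.* Write $\Phi_{t,s}=\sum_lE_l(\cdot)E_l^\dagger$ in Kraus form. The Cauchy–Schwarz inequality and (12) give
$$\|\Phi_{t,s}(|\xi\rangle\langle\eta|)\|_V\le\sum_l\|V^{1/2}E_l\xi\|\,\|V^{1/2}E_l\eta\|\le Cw(\xi)w(\eta),$$
where $w(\xi):=\|\xi\|+e^{-\alpha(t-s)}\|V^{1/2}\xi\|$. The vectors in (5) have $w\le2$, which proves (14). They also satisfy $w(P_r\xi_j)\le2$ and
$$w((I-P_r)\xi_j)\le r^{-1/2}+e^{-\alpha(t-s)},$$
and likewise for $\eta_j$. Hence the image of $\Delta-P_r\Delta P_r$ is bounded by the first term of (15). The image of $P_r\Delta P_r$ is bounded by the second term, by (14) and $\|P_r\Delta P_r\|_V\le r\|\Delta\|_1$. ∎

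## VI. REMOVAL OF THE PERTURBATION BY COMMUTATORS

Fix $H_1\in\mathcal U(\mu)$. We first construct the evolution between jumps on the Schwartz space.

**Lemma 4.** *For $\xi\in\mathcal S$, the equation $\xi(t)=\xi+\int_s^tG(\tau)\xi(\tau)d\tau$ has a unique continuous $\mathcal S$-valued solution $\xi(t)=K_{t,s}\xi$. In each norm $|\cdot|_k$, it is locally Lipschitz in $t$ and satisfies*
$$K_{t,s}\xi=\xi+\int_s^tG(\tau)\xi\,d\tau+O((t-s)^2),\qquad t\downarrow s. \tag{16}$$

*Proof.* The operators $[V^k,G_0]$ and $\mathcal W_\lambda^\dagger V^k\mathcal W_\lambda$ are polynomials in $X$ of degree at most $2k$, with coefficients bounded for $\lambda\in\Lambda$. In particular, $H_1(t)$ is bounded in the norm $|\cdot|_k$ uniformly in $t$. Since $\operatorname{Re}\langle\eta,G_0\eta\rangle\le0$ on $\mathcal S$, it follows that
$$\operatorname{Re}\langle V^k\eta,V^kG(t)\eta\rangle\le C_k|\eta|_k^2,\qquad |G(t)\eta|_k\le C_k|\eta|_{k+1}.$$

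The solutions of the finite-dimensional equations $\dot\xi_r=P_rG(t)P_r\xi_r$, $\xi_r(s)=P_r\xi$, therefore satisfy $|\xi_r(t)|_k\le e^{C_k(t-s)}|\xi|_k$. They are locally Lipschitz in each $|\cdot|_k$, uniformly in $r$. As $V^{-1}$ is compact, the Arzelà–Ascoli theorem gives a subsequence converging locally uniformly in all these norms. The limit is a locally Lipschitz solution, and dissipativity gives uniqueness. Substituting the Lipschitz bound into the equation proves (16). ∎

Thinness of the spectrum enters the argument only through the following lemma.

**Lemma 5.** *Suppose $\Lambda$ is thin. For every $u\in\mathbb C^n$ and $\varepsilon>0$, there is a complex polynomial $p$ such that*
$$p(0)=0,\qquad p'(0)=1,\qquad \max_{\lambda\in\Lambda}|p(-2u^{\rm T}\Theta\lambda)|\le\varepsilon . \tag{17}$$

*Proof.* Put $z(\lambda):=-2u^{\rm T}\Theta\lambda$ and $Z:=z(\Lambda)\cup\{0\}$. The map $\theta\mapsto z(\theta)/|z(\theta)|$ is locally Lipschitz on the part of the unit sphere where $z\ne0$. Hence the arguments of the nonzero points of $Z$ form a null set, and $Z$ has empty interior.

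The open rays from the origin which miss $Z$, together with the exterior of a disc containing $Z$, form a connected dense subset of $\mathbb C\setminus Z$. Thus $\mathbb C\setminus Z$ is connected.

By Lavrentiev's theorem, every continuous function on a compact planar set with empty interior and connected complement is a uniform limit of polynomials; this is a special case of [18, Theorem 20.5]. For $0<\delta\le\frac12$, choose a polynomial $q$ with
$$|q(z)-\max(0,1-|z|/\delta)|\le\delta,\qquad z\in Z.$$
Then $p(z):=zq(z)/q(0)$ satisfies the two equalities in (17), and $|p|\le2\delta(1+\max_Z|z|)$ on $Z$. It remains to take $\delta$ small. ∎

For a trigonometric polynomial no approximation is needed. One can take $p(z)=z\prod_k(1-z^2/z_k^2)$, where the product runs over the nonzero numbers $z_k:=2u^{\rm T}\Theta\lambda_k$.

Up to an additive constant, $G_0=-\frac i2X^{\rm T}(R-iM^{\rm T}M)X$. Hence
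$$[X_u,G_0]=X_{Fu},\qquad F:=-2(R-iM^{\rm T}M)\Theta=A^{\rm T}+2iM^{\rm T}\Omega M\Theta . \tag{18}$$
Let $\mathcal E\subset\mathbb C^n$ be the smallest $F$-invariant subspace containing all $\ell_k$. It is determined by the nominal system.

Now fix $t_1>0$ and an orthogonal projection $Q$. For $0\le s<t_1$, define
$$\|\xi\|_{Q,s}:=\langle\xi,\Phi_{t_1,s}^*(Q)\xi\rangle^{1/2},\qquad \mathcal N_s(Q):=\{\xi\in\mathcal S:\|\xi\|_{Q,s}=0\}.$$
These seminorms are dominated by $\|\xi\|$ and are jointly continuous in $(s,\xi)$. A vector in $\mathcal N_s(Q)$, prepared at time $s$, gives the event $Q$ zero probability at time $t_1$.

**Lemma 6.** *Suppose $\Lambda$ is thin. Then $X_u\mathcal N_s(Q)\subset\mathcal N_s(Q)$ for all $u\in\mathcal E$ and $0\le s<t_1$.*

*Proof.* Write $\mathcal N_s:=\mathcal N_s(Q)$. Let $\mathcal E_Q$ be the subspace of those $u\in\mathbb C^n$ for which $X_u\mathcal N_s\subset\mathcal N_s$ for all $s\in[0,t_1)$. We show that it contains every $\ell_k$ and is $F$-invariant.

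For $\xi\in\mathcal S$, the operator $\varpi(t):=|K_{t,s}\xi\rangle\langle K_{t,s}\xi|$ lies in the domain of the nominal generator. It satisfies (3) with the additional forcing term $-\sum_kL_k\varpi L_k^\dagger$, which is continuous in the trace norm. Variation of constants gives
$$\Phi_{t,s}\varpi(s)=\varpi(t)+\sum_k\int_s^t\Phi_{t,\tau}\big(L_k\varpi(\tau)L_k^\dagger\big)d\tau .$$
Taking the trace against $\Phi_{t_1,t}^*(Q)$, for $s<t<t_1$, we obtain
$$\|\xi\|_{Q,s}^2=\|K_{t,s}\xi\|_{Q,t}^2+\sum_k\int_s^t\|L_kK_{\tau,s}\xi\|_{Q,\tau}^2\,d\tau .$$
The integrands are continuous and nonnegative. If $\xi\in\mathcal N_s$, all terms on the right vanish. Therefore
$$K_{t,s}\mathcal N_s\subset\mathcal N_t,\qquad \ell_k\in\mathcal E_Q . \tag{19}$$

Let $u\in\mathcal E_Q$, put $\mathrm{ad}:=[X_u,\cdot\,]$, and choose $p$ as in (17). The operator $p(\mathrm{ad})(K_{t,s})$ is a finite linear combination of the products $X_u^jK_{t,s}X_u^k$. By (19), it maps $\mathcal N_s$ into $\mathcal N_t$.

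We next compute the action of $p(\mathrm{ad})$ on the terms of (16). Since $p(0)=0$, it annihilates the identity. By (18), $\mathrm{ad}(G_0)=X_{Fu}$, the operator $\mathrm{ad}^2(G_0)$ is scalar, and $\mathrm{ad}^3(G_0)=0$. Together with (1) and $p'(0)=1$, this gives
$$p(\mathrm{ad})(G(\tau))=X_{Fu}+c_pI-i\int_\Lambda h(\tau,\lambda)\,p(-2u^{\rm T}\Theta\lambda)\,\mathcal W_\lambda\,\mu(d\lambda) \tag{20}$$
for some $c_p\in\mathbb C$. The integral has norm at most $\varepsilon\mu(\Lambda)$.

Take $\xi\in\mathcal N_s$, so that $\|p(\mathrm{ad})(K_{t,s})\xi\|_{Q,t}=0$. Apply (16) to the finitely many vectors $X_u^k\xi$, use (20), and divide by $t-s$. The result is
$$\|X_{Fu}\xi+c_p\xi\|_{Q,t}\le\varepsilon\mu(\Lambda)\|\xi\|+O(t-s).$$
Let $t\downarrow s$ with $p$ fixed. Since $\|\xi\|_{Q,s}=0$, the term $c_p\xi$ drops out, and
$$\|X_{Fu}\xi\|_{Q,s}\le\varepsilon\mu(\Lambda)\|\xi\| .$$
As $\varepsilon$ is arbitrary, $X_{Fu}\xi\in\mathcal N_s$. This holds for every $s$, so $Fu\in\mathcal E_Q$. ∎

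For vacuum fields, $\mathcal E$ may be a proper subspace of $\mathbb C^n$. The following weaker property is sufficient. It is a version of the known links between stability, controllability and observability of linear quantum systems; compare [19].

**Lemma 7.** *If $A$ is Hurwitz, the only $A^{\rm T}$-invariant subspace of $\mathbb C^n$ containing the range of $M^{\rm T}$ is $\mathbb C^n$. Moreover, $\mathcal E+\overline{\mathcal E}=\mathbb C^n$.*

*Proof.* The annihilator of a proper subspace with these properties contains a vector $x\neq0$ with $Ax=zx$ and $Mx=0$. Then $2\Theta Rx=zx$, and
$$A^{\rm T}\Theta^{-1}x=-2(R-M^{\rm T}JM)x=-z\Theta^{-1}x .$$
Thus both $z$ and $-z$ are eigenvalues of $A$, which is impossible.

The subspace $\mathcal E+\overline{\mathcal E}$ contains the range of $\sum_k(\bar\ell_k\ell_k^{\rm T}+\ell_k\bar\ell_k^{\rm T})=2M^{\rm T}M$, which is the range of $M^{\rm T}$. By (18), it contains $A^{\rm T}\mathcal E$. By conjugation, it also contains $A^{\rm T}\overline{\mathcal E}$. The first assertion now applies. ∎

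**Lemma 8.** *Suppose $A$ is Hurwitz and $\Lambda$ is thin. Let $\rho\ne\sigma$ be states such that $\operatorname{Tr}(e^{|X_u|}(\rho+\sigma))<\infty$ for all $u\in\mathbb R^n$. Then, for every $t_1>0$,*
$$\|\Phi_{t_1,0}(\rho-\sigma)\|_1<\|\rho-\sigma\|_1 .$$

*Proof.* Put $\Phi:=\Phi_{t_1,0}$ and $\Delta:=\rho-\sigma$, and suppose $\|\Phi\Delta\|_1=\|\Delta\|_1$. Let $\Delta_\pm$ be the positive and negative parts of $\Delta$. Let $\Pi$ project onto the positive spectral subspace of $\Phi\Delta$. Both $\Delta$ and $\Phi\Delta$ are traceless, so $\operatorname{Tr}(\Pi\Phi\Delta)=\operatorname{Tr}\Delta_+$. This forces
$$\operatorname{Tr}((I-\Pi)\Phi\Delta_+)=\operatorname{Tr}(\Pi\Phi\Delta_-)=0 . \tag{21}$$

Choose unit eigenvectors $\psi$ and $\varphi$ of $\Delta$ with a positive and a negative eigenvalue, respectively. The operators $e^{|X_u|/2}\rho^{1/2}$ and $e^{|X_u|/2}\sigma^{1/2}$ are Hilbert–Schmidt for all real $u$. Since $\psi,\varphi$ lie in the range of $\Delta$, they belong to the domain of $e^{|X_u|}$ for all real $u$. In particular, they and their Fourier transforms have finite moments of all orders, so $\psi,\varphi\in\mathcal S$.

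By (21), $\psi\in\mathcal N_0(I-\Pi)$ and $\varphi\in\mathcal N_0(\Pi)$. These subspaces are orthogonal, because the self-adjoint operator $\Phi^*(\Pi)$ acts on them as $1$ and $0$. Lemma 6 therefore gives
$$\langle X_{u_1}\cdots X_{u_j}\varphi,\ X_{v_1}\cdots X_{v_k}\psi\rangle=0$$
for all $j,k\ge0$ and $u_1,\dots,u_j,v_1,\dots,v_k\in\mathcal E$.

By Lemma 7, every linear function of $X$ has the form $X_u^\dagger+X_v$ with $u,v\in\mathcal E$. Commutators of linear functions are scalar. Hence every polynomial in $X$ is a linear combination of products in which all factors $X_u^\dagger$ stand to the left of all factors $X_v$. It follows that $\langle\varphi,X_\lambda^k\psi\rangle=0$ for all $k\geq 0$ and $\lambda\in\mathbb R^n$.

The exponential series converges on $\psi$, so $\langle\varphi,\mathcal W_\lambda\psi\rangle=0$ for all $\lambda$. This contradicts the irreducibility of the Weyl operators. ∎

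## VII. EXPONENTIAL STABILITY OF THE STATE

We now combine strict contraction with the moment bounds.

**Theorem 1.** *Suppose the matrix $A$ in (2) is Hurwitz. Let $\mathcal U$ be either*

- *the class $\mathcal U_d(\kappa,b)$ of trigonometric polynomials (8), with arbitrary finite $d,\kappa,b$, or*
- *a class $\mathcal U(\mu)$ in (7) with a thin compact spectrum and arbitrary finite mass.*

*Then there are constants $C,\gamma>0$, depending only on the nominal system and on $\mathcal U$, such that*
$$\|\Phi_{t,s}\rho-\Phi_{t,s}\sigma\|_V\le Ce^{-\gamma(t-s)}\|\rho-\sigma\|_V \tag{22}$$
*for all $H_1\in\mathcal U$, all $t\ge s\ge0$ and all states $\rho,\sigma$ with finite second moments.*

*Proof.* *Step 1.* Let $\rho,\sigma$ be states supported in the range of some $P_r$. We claim that
$$\lim_{t\to\infty}\ \sup_{H_1\in\mathcal U}\|\Phi_{t,0}(\rho-\sigma)\|_1=0 . \tag{23}$$
The norm in (23) is nonincreasing in $t$ and is at most $2$. If the claim fails, there are $\varepsilon>0$ and members of $\mathcal U$ with $\|\Phi^j_{j,0}(\rho-\sigma)\|_1\ge\varepsilon$ for $j=1,2,\dots$. For each $j$, there is an integer $0\le s_j<j$ such that the norm decreases by at most $2/j$ over $[s_j,s_j+1]$.

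By (12) and (6), along a subsequence the states $\Phi^j_{s_j,0}\rho$ and $\Phi^j_{s_j,0}\sigma$ converge in the trace norm to states $\rho_*$ and $\sigma_*$. By (13) and lower semicontinuity, these limits satisfy the moment assumption of Lemma 8.

By Lemma 1 and shift invariance, we may also assume that $\Phi^j_{s_j+1,s_j}$ converges strongly to the evolution $\Phi_{1,0}$ of a member of $\mathcal U$. Passing to the limit gives
$$\|\Phi_{1,0}(\rho_*-\sigma_*)\|_1=\|\rho_*-\sigma_*\|_1\ge\varepsilon ,$$
contrary to Lemma 8. This proves (23).

*Step 2.* Define
$$\chi(t):=\sup\{\|\Phi_{t,0}\Delta\|_1:\ H_1\in\mathcal U,\ \operatorname{Tr}\Delta=0,\ \|\Delta\|_V\le1\}.$$
Let $\rho_0$ be the ground state of $V$, and take $r$ large enough that $P_r\rho_0=\rho_0$. For $\Delta$ as in this supremum, put
$$\Delta_r:=P_r\Delta P_r-\operatorname{Tr}(P_r\Delta P_r)\rho_0 .$$
By (6) and $\operatorname{Tr}\Delta=0$, we have $\|\Delta-\Delta_r\|_1\le4r^{-1/2}$. The operators $\Delta_r$ range over a bounded subset of a finite-dimensional space spanned by the differences of states in Step 1. Hence $\limsup_{t\to\infty}\chi(t)\le4r^{-1/2}$. Letting $r\to\infty$ shows that $\chi(t)\to0$.

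*Step 3.* For traceless $\Delta$, apply (15) on $[s+t,s+2t]$ to $\Phi_{s+t,s}\Delta$. With (14) and shift invariance, this gives
$$\|\Phi_{s+2t,s}\Delta\|_V\le\Big(C_0^2\big(e^{-\alpha t}+r^{-1/2}\big)+C_0r\chi(t)\Big)\|\Delta\|_V .$$
Choose first $r$ and then $t=t_*>0$ so that the factor on the right is at most $\frac12$. Iterating, and using (14) on the remaining interval, proves (22) with $C=2C_0$ and $\gamma=(\ln2)/(2t_*)$. ∎

The Hurwitz property is also necessary for (22). Indeed, $0\in\mathcal U$, and for $H_1=0$ the mean of $X$ evolves by $e^{tA}$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $H_1\in\mathcal U$ be periodic in time with period $t_0$. Then (3) has a unique $t_0$-periodic solution $\rho_\infty(t)$ in the set of states. It satisfies $\operatorname{Tr}(e^{|X_u|}\rho_\infty(t))<\infty$ for all $u\in\mathbb R^n$. Every solution starting from a state approaches it in the trace norm. If the initial second moments are finite, the convergence is exponential in $\|\cdot\|_V$. For constant $H_1$, the solution $\rho_\infty$ is constant and is the only invariant state.*

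*Proof.* The states with finite second moments form a complete metric space under $\|\cdot\|_V$, which $\Phi_{t_0,0}$ maps into itself. By (22), a power of this map is a strict contraction. Hence $\Phi_{t_0,0}$ has a unique fixed point in this space, and its orbit $\rho_\infty(t)$ attracts all such states exponentially.

These states are dense among all states in the trace norm, and the maps $\Phi_{t,0}$ are contractions. Therefore $\rho_\infty(t)$ attracts every state, which also gives uniqueness. The exponential moments follow from (13) and lower semicontinuity, since $\rho_\infty(t)=\lim_{k\to\infty}\Phi_{t+kt_0,0}\rho_0$. For constant $H_1$, every $\Phi_{t,0}$ commutes with $\Phi_{t_0,0}$ and so preserves its unique fixed state. ∎

**Remark.** If $\Omega\succ0$, which corresponds to all fields having positive temperature, Theorem 1 holds for every compact spectrum. For real $u$, the set $Z$ in Lemma 5 lies on a line, so (17) holds without thinness. When $\Omega\succ0$, the vectors $\ell_k$ span the range of $M^{\rm T}$. The proof of Lemma 6, together with (18), then shows that $A^{\rm T}u\in\mathcal E_Q$ for every real $u\in\mathcal E_Q$. By Lemma 7, $\mathcal E_Q=\mathbb C^n$, and the remaining arguments are unchanged.

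## VIII. SHARPNESS OF THE SPECTRAL CONDITION

At zero temperature, the spectral restriction cannot be dropped. We say that the system has *partial loss* if there are canonical annihilation operators $a_1,\dots,a_\nu$, linear in $X$, such that every $L_k$ is a linear combination of $a_1,\dots,a_{\nu-1}$.

Every system with $\nu\ge2$, a Hurwitz matrix $A$ and a single vacuum channel ($m=2$, $\operatorname{rank}\Omega=1$) is of this kind. In that case there is one operator $L_1$, and $[L_1,L_1^\dagger]=-\operatorname{Tr}A>0$. Thus $L_1$ is a multiple of an annihilation operator, which can be completed to a canonical family.

That a bounded Hamiltonian can destroy contraction is known for finite-level systems [11, Theorem 6]. The next theorem shows how small a spectrum suffices in the present setting.

**Theorem 2.** *Suppose the system has partial loss, with $R$ arbitrary. Let $\mathfrak d$ be the span of the vacuum $|0\rangle$ of $a_1,\dots,a_\nu$ and the vector $a_\nu^\dagger|0\rangle$.*

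*(a) For every $\varepsilon>0$, there is a constant perturbation (7) under which all states supported in $\mathfrak d$ are invariant. Its spectrum is contained in at most $2n$ ellipses of total length less than $\varepsilon$, and its directions lie on at most $n$ great circles.*

*(b) For $N\ge2$, there are constant trigonometric perturbations with at most $2nN$ terms, whose frequencies and sums of amplitudes are bounded uniformly in $N$, such that*
$$\|\Phi_{t,0}\rho-\rho\|_1\le\frac{Ct}{N!} \tag{24}$$
*for all $t\ge0$ and all states $\rho$ supported in $\mathfrak d$. The constant $C$ does not depend on $N$.*

*Proof.* (a) Let $\mathfrak h_1$ be the span of $|0\rangle$ and all $a_k^\dagger|0\rangle$. Every nonzero real linear function of $X$ is a multiple of $c+c^\dagger$, where $c$ is a linear combination of $a_1,\dots,a_\nu$ with $[c,c^\dagger]=1$. Diagonalizing $R$, we can therefore write
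$$H_0=\sum_{j=1}^n\omega_j(c_j+c_j^\dagger)^2,\qquad \omega_j\in\mathbb R .$$

Fix one such $c$. The operator $D(z):=e^{zc^\dagger-\bar zc}$ equals $\mathcal W_{\lambda(z)}$ for an injective real-linear map $z\mapsto\lambda(z)$. Since $c^2=0$ on $\mathfrak h_1$,
$$e^{|z|^2/2}D(z)=e^{zc^\dagger}(I-\bar zc)\quad\text{on }\mathfrak h_1 .$$
Consider the angular harmonics, familiar from trapped-ion models [20],
$$D_k(\varrho):=\frac{e^{\varrho^2/2}}{2\pi}\int_0^{2\pi}e^{-ik\theta}D(\varrho e^{i\theta})\,d\theta .$$
They satisfy $D_k^\dagger=(-1)^kD_{-k}$. On $\mathfrak h_1$, they vanish for $k\le-2$, while
$$D_k(\varrho)=\frac{\varrho^k}{k!}c^{\dagger k}-\frac{\varrho^{k+2}}{(k+1)!}c^{\dagger(k+1)}c,\qquad k\ge0 . \tag{25}$$

Put $U:=D_2+D_{-2}$ and define the self-adjoint operator
$$S:=\frac{16\,U(\varrho)-U(2\varrho)}{6\varrho^2}-\frac{2}{\varrho^2}D_0(\varrho).$$
By (25), on $\mathfrak h_1$ we have
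$$S=c^{\dagger2}+2c^\dagger c-2\varrho^{-2}I=(c+c^\dagger)^2-(1+2\varrho^{-2})I .$$

Let $S_j$ be this operator for $c=c_j$, and put $H_1:=-\sum_j\omega_jS_j$. This perturbation has the form (7). Its spectrum is contained in the images of the circles $|z|=\varrho$ and $|z|=2\varrho$ under $n$ linear maps, so its length is $O(\varrho)$. The Hamiltonian $H_0+H_1$ acts on $\mathfrak h_1$ as a real scalar, and every $L_k$ annihilates $\mathfrak d$. Hence the right-hand side of (3) vanishes on all states supported in $\mathfrak d$. A small $\varrho$ gives (a).

(b) Fix $\varrho=\frac12$. Replace each angular integral by the average over $2N$ equally spaced points, and call the resulting perturbation $H_1^N$. Opposite points combine into cosines. Thus $H_1^N$ has at most $2nN$ terms, with bounded frequencies and a bounded sum of amplitudes.

On $\mathfrak h_1$, the discretization replaces $D_k$ by $\sum_{l\in\mathbb Z}D_{k+2Nl}$. For $|k|\le2$ and $N\ge2$, the terms with $l<0$ vanish. For radii at most $1$ and unit $\xi\in\mathfrak h_1$, formula (25) gives $\|D_k\xi\|\le(k+2)/\sqrt{(k+1)!}$. Therefore
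$$\|(H_1^N-H_1)\xi\|\le C\sum_{k\ge2N-2}\frac{k+2}{\sqrt{(k+1)!}}\le\frac{C}{N!},$$
where the last step uses $(2N)!\ge4^N(N!)^2/(2N+1)$.

Let $\mathcal L_N$ be the generator of (3) for $H_1^N$. A state $\rho$ supported in $\mathfrak d$ satisfies $\mathcal L_N\rho=-i[H_1^N-H_1,\rho]$, so $\|\mathcal L_N\rho\|_1\le C/N!$. The identity $\Phi_{t,0}\rho-\rho=\int_0^t\Phi_{\tau,0}\mathcal L_N\rho\,d\tau$ now gives (24). ∎

Thus, for every stable system with partial loss, all compact spectra of zero length preserve exponential forgetting, while no positive bound on the length guarantees it. Part (b) shows that the constants in Theorem 1 must depend on the number of terms. With bounded bandwidth and total amplitude, two orthogonal states can remain distinguishable for a time of order $N!$.

## IX. ILLUSTRATIVE EXAMPLES

**Example 1.** Consider a chain of $\nu$ resonators which loses photons at one end:
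$$H_0=\sum_{k=1}^\nu\omega_ka_k^\dagger a_k+\sum_{k=1}^{\nu-1}g_k(a_k^\dagger a_{k+1}+a_{k+1}^\dagger a_k),\qquad L_1=\sqrt\Gamma\,a_1,$$
with real $g_k\ne0$ and $\Gamma>0$. An undamped normal mode would be an eigenvector of the underlying Jacobi matrix with zero first entry. There is no such eigenvector, so $A$ is Hurwitz.

Add finitely many Josephson terms of the form (8), at any locations and with any bounded energies. Theorem 1 applies uniformly over the time-varying flux biases $\phi_k(t)$. Under periodic modulation, Corollary 1 shows that the state converges to a response with the same period. Bistability and period doubling of the density operator can therefore only be transient in this model.

**Example 2.** In Example 1, take $\nu=2$, $\omega_1=\omega_2$ and $g_1=g$. Put $c:=(a_1+a_2)/\sqrt2$ and
$$H_1=E_J\cos(\varrho(c+c^\dagger)),\qquad \varrho>0.$$
For every real $E_J$, there is a unique, exponentially attracting invariant state.

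The rotating wave approximation averages $H_1$ over the common phase of the two modes. It replaces the two-point spectrum by an ellipse, and $H_1$ by $E_Je^{-\varrho^2/2}D_0(\varrho)$. By (25), the latter equals $E_Je^{-\varrho^2/2}(I-\varrho^2c^\dagger c)$ on $\mathfrak h_1$. When
$$E_J\varrho^2e^{-\varrho^2/2}=2g,$$
the exchange of a single photon between the modes is cancelled. Both $|0\rangle$ and $a_2^\dagger|0\rangle$ then define invariant states. The approximation thus has a degenerate steady state, which the original model does not have for any $E_J$.

## X. CONCLUSION

For a quantum stochastic system with linear coupling, stability of the nominal dynamics implies exponential forgetting of the initial state under all trigonometric Hamiltonian perturbations with constant frequencies and bounded amplitudes. The same holds for all bounded Weyl perturbations of the form (7) with a thin compact spectrum. For these classes, the mean square boundedness of [4] is strengthened to convergence of the full state and its second moments. For systems with partial loss, zero length is the exact threshold in terms of the size of the spectrum, although this does not classify individual spectra of positive length. An explicit lower bound for the rate $\gamma$ remains open. By Theorem 2(b), any bound on the forgetting time must grow faster than exponentially in the number of harmonics.
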